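# GENERALIZED NASH EQUILIBRIUM PROBLEMS WITH STRONGLY CONVEX CONTROL COSTS: LIMITS AND LENGTH OF PRIMAL-DUAL PATHS FOR ALMOST ALL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Surowiec, and Kämmler [*SIAM J. Optim.*, 25 (2015), pp. 1826–1856] penalize the shared state constraint of a generalized Nash equilibrium problem (GNEP) and obtain a variational equilibrium as a weak limit along a sequence of penalty parameters $\gamma$. We show that even a unique and continuous primal-dual path may diverge. We then prove stronger results for almost all desired states and translations of the state constraint, in the sense of nondegenerate Gaussian measures. We assume a Slater condition, strongly convex control costs, and state costs with Lipschitz gradients acting through compact observations. The game need not be monotone. The penalized solution sets, multipliers included, converge to a finite limit set. Each element of this set is the end point of a continuous curve of penalized equilibria, along which $\gamma$ need not be monotone. For the Moreau–Yosida penalty, under a Hölder estimate for the constraint violation, the set of all primal-dual solutions has finite length. The controls then converge with order $\gamma^{-\sigma}$ and the multipliers with order $\gamma^{-\sigma}\log^2\gamma$, for an explicit $\sigma>0$. Multipliers are measured in a norm determined by the Gaussian measure. For elliptic games in dimension $d\le3$, this can be the norm of $H^{-s}$ for any $s>d/2$.

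**Key words.** generalized Nash equilibrium problem, variational equilibrium, state constraints, Moreau–Yosida regularization, path-following, genericity

**AMS subject classifications.** 49J, 49M, 65K, 90C, 91A

## 1. Introduction

When several agents control one partial differential equation and share a constraint on its state, each agent's feasible set depends on the decisions of the others. The multiplier of such a constraint is usually only a measure. Numerical methods therefore replace the constraint by a penalty with weight $\gamma$ and follow the resulting Nash equilibria as $\gamma\to\infty$. The convergence theorem behind this approach is due to Hintermüller, Surowiec, and Kämmler [8, Theorem 4.4]. Under a Slater condition, any selection of penalized equilibria and multipliers converges weakly, along some sequence $\gamma_n\to\infty$, to a solution of the optimality system for variational equilibria. The theorem does not say whether there is a continuous curve to follow, whether such a curve converges, or how long it is.

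Later work has strengthened the mode of convergence or added monotonicity. For augmented Lagrangian methods, Kanzow, Karl, Steck, and Wachsmuth [9] and Kanzow and Steck [10] obtain strong convergence of the controls along subsequences. Karl and Pörner [11] prove uniqueness of equilibria for sufficiently large control costs, and Sun, Wang, and Zhao [20] give a convergent splitting method for monotone games. For a single player, Hintermüller, Schiela, and Wollner [7] derive rates for the control and the constraint violation. In finite dimensions, Shikhman [18] proves generic local uniqueness of normalized equilibria for $C^2$ data. Probability-one homotopies [2, 4] provide curves for maps that are smooth before the end of the homotopy. None of these results yields convergence of the whole primal-dual path for a nonmonotone game in function space.

We establish such convergence for almost all data (Theorem 4.1). Our main result, Theorem 4.5, concerns the Moreau–Yosida penalty under a Hölder estimate for the constraint violation. It shows that the entire primal-dual solution set has finite length up to $\gamma=\infty$, and it gives algebraic rates for controls and multipliers. No smallness of the coupling, second-order condition, or structure of the active sets is assumed. To our knowledge, the length bound and the rate for the multipliers are new in this generality even for one player.

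There are two restrictions compared with [8]. The objectives must have the stronger properties listed in Assumption 2.1, which tracking-type objectives do. In addition, a null set of data is excluded, and section 2.2 shows that this is unavoidable.

Several ideas in the proofs are borrowed. The use of Lipschitz Sard theorems and degree theory to count equilibria comes from mathematical economics; see Rader [16] and Shannon [17]. Level sets of Lipschitz maps are studied in [1, 5]. Generic single-valuedness of monotone operators is classical [21], and the estimate of the constraint violation follows [7]. The new ingredient is a quantitative bound for the mean oscillation of the multipliers, which we prove with an exchangeable pair in the sense of Stein [19].

Section 2 contains the setting and two counterexamples. In section 3, we reduce the game to a finite-dimensional equation and study its limit problem. The convergence and length theorems are proved in section 4 and applied to elliptic games in section 5.

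## 2. Preliminary results

### 2.1. Problem setting

For $i=1,\dots,N$, player $i$ solves

$$
\begin{aligned}
&\text{minimize } j_i(O_iy)-(f_i,O_iy)_{Z_i}+J_i^2(u_i)\ \text{ over }(u_i,y)\in U_i\times Y\\
&\text{s.t. } Ay=B(u_i,u_{-i}),\qquad u_i\in U^i_{\rm ad},\qquad y\in\psi+K.
\end{aligned}
$$

For $j_i=\frac12\|\cdot\|^2$, the vector $f_i$ is the desired state. We write $U$, $U_{\rm ad}$, and $Z$ for the products of the $U_i$, $U_{\rm ad}^i$, and $Z_i$, with Euclidean product norms. The *data* are $f=(f_i)\in Z$ and $\psi\in X$.

**Assumption 2.1.**

1. The $U_i$ are reflexive separable Banach spaces, and $U^i_{\rm ad}\subset U_i$ is nonempty, bounded, closed, and convex.
2. $Y$ and $W$ are reflexive Banach spaces, and $Y$ embeds continuously into a separable Banach space $X$. The operator $A:Y\to W$ is an isomorphism, $B\in\mathcal L(U,W)$ is written as $Bu=\sum_iB_iu_i$, and $S:=A^{-1}B$ is compact as a map into $X$.
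3. $K\subset X$ is closed and convex with nonempty interior. The penalty $\beta:X\to[0,\infty)$ is convex, continuous, and Gâteaux differentiable, with zero set $K$.
4. $Z_i$ is a separable Hilbert space, $O_i\in\mathcal L(Y,Z_i)$, and $O_iS$ is compact. The function $j_i:Z_i\to\mathbb R$ is convex with a Lipschitz gradient.
5. $J_i^2$ is convex and continuously differentiable. The map $D(u):=((J_i^2)'(u_i))_i$ is bounded on $U_{\rm ad}$, and for some $\alpha>0$,
$$\langle D(u)-D(v),u-v\rangle\ge2\alpha\|u-v\|^2\qquad\forall u,v\in U_{\rm ad}.$$

Define
$$\kappa(\psi):=\min\Big\{1,\sup_{u\in U_{\rm ad}}\operatorname{dist}_X(Su-\psi,X\setminus K)\Big\},\qquad\mathcal D:=\{\psi\in X:\kappa(\psi)>0\}.$$
The function $\kappa$ is 1-Lipschitz, so $\mathcal D$ is open. By separation, $\psi\in\mathcal D$ is equivalent to the Slater condition $0\in\operatorname{int}(S(U_{\rm ad})-\psi-K)$ of [8].

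**Assumption 2.2.** The data $f$ and $\psi$ are independent. The vector $f$ is Gaussian in $Z$ with injective covariance operator. Moreover, $\psi=\psi_0+\xi$, where $\psi_0\in X$ and $\xi$ is a centered Gaussian vector in $X$ with
$$|\mu|_*:=\big(\mathbb E\langle\mu,\xi\rangle^2\big)^{1/2}>0\qquad\forall\mu\in X^*\setminus\{0\}.$$

The means are arbitrary and the variances may be as small as desired. *For almost all Slater data* means almost surely on the event $\{\psi\in\mathcal D\}$.

Since $\mathbb E\|\xi\|^2<\infty$ [3], dominated convergence shows that weak-$*$ convergent sequences converge in $|\cdot|_*$. Closed balls of $X^*$ are weak-$*$ compact and metrizable. Hence $|\cdot|_*$ induces the weak-$*$ topology on them. We give $U\times X^*$ the distance $\|u-u'\|+|\mu-\mu'|_*$.

The penalized game drops the state constraint and adds $\gamma\beta(y-\psi)$ to every objective. Put
$$Lu:=(O_iA^{-1}B_iu_i)_i,\qquad G(u):=(\nabla j_i(O_iSu))_i,\qquad M:=\sup_{U_{\rm ad}}\|G\|.$$
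Then $L:U\to Z$ is compact and $G:U\to Z$ is Lipschitz. Let $\mathcal N_\gamma:=\gamma\beta'$ for $0\le\gamma<\infty$, and let $\mathcal N_\infty$ be the normal cone map of $K$. We denote by $\mathcal S_\gamma$ the set of $(u,\mu)\in U_{\rm ad}\times X^*$ with

$$\langle D(u)+L^*(G(u)-f)+S^*\mu,v-u\rangle\ge0\quad\forall v\in U_{\rm ad},\qquad\mu\in\mathcal N_\gamma(Su-\psi).\tag{1}$$

By convex subdifferential calculus, (1) characterizes the penalized Nash equilibria if $\gamma<\infty$, and the variational equilibria if $\gamma=\infty$ and $\psi\in\mathcal D$; see [8, Theorem 3.7 and section 4.1]. As in [8], a *primal-dual path* is any selection $(u^\gamma,\mu^\gamma)\in\mathcal S_\gamma$, $0<\gamma<\infty$. The remaining variables of [8] are

$$y=Su,\qquad p_i=-A^{-*}\big(O_i^*(\nabla j_i(O_iy)-f_i)+\mu\big),\qquad\lambda_i=B_i^*p_i-(J_i^2)'(u_i).\tag{2}$$

If a sequence of pairs $(u,\mu)$ converges and its multipliers are bounded in $X^*$, then $y$ converges strongly and $p$ weakly. Since $S$ is compact, $\lambda$ converges strongly as well.

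Each $\mathcal N_\gamma$ is monotone. With the convention $\infty\cdot0=0$, convexity also gives

$$\langle\mu,z-k\rangle\ge\gamma\beta(z)\ge0\qquad\text{for }\mu\in\mathcal N_\gamma(z),\ k\in K.\tag{3}$$

### 2.2. Examples of divergent paths

Both examples satisfy Assumption 2.1 and the hypotheses of [8, Theorem 4.4]. The first is in the spirit of the oscillating central paths in [6].

*Example 2.3 (divergent controls).* Let $N=3$, $U_{\rm ad}^i=[-3,3]$, $X=Y=W=\mathbb R^3$, $A=B=I$, and $\psi=0$. Take
$$O_iy=\tfrac1{\sqrt2}\Big(y_i+2\sum_{l\ne i}y_l\Big),\qquad j_i(t)=\tfrac12t^2,\qquad J_i^2(t)=\tfrac14t^2.$$
The derivative of the $i$th objective with respect to $u_i$ is $u_1+u_2+u_3-f_i/\sqrt2$. Use orthonormal coordinates $v$ with $v_1=(u_1+u_2+u_3)/\sqrt3$. For a suitable $f$, these derivatives form the gradient of $q(v)=\frac32(v_1+1)^2+v_2$. In these coordinates, let
$$K=\overline{\operatorname{conv}}\big\{\big(t,\tfrac32(1-t)^2,\sin\tfrac1t\big):0<t\le1\big\},\qquad\beta=\tfrac12\operatorname{dist}(\cdot,K)^2.$$
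The curve is not planar and $K\subset U_{\rm ad}$, so the Slater condition holds.

The penalized equilibria are the minimizers of $q+\gamma\beta$ over $U_{\rm ad}$. For fixed $k\in K$, the minimum of $q(v)+\frac\gamma2|v-k|^2$ over $\mathbb R^3$ is attained only at $v=\big(\frac{\gamma k_1-3}{\gamma+3},k_2-\frac1\gamma,k_3\big)$, and it equals
$$\frac{3\gamma}{2(\gamma+3)}(k_1+1)^2+k_2-\frac1{2\gamma}.$$
Since $k_2\ge\frac32(1-k_1)^2$ on $K$, this is minimal exactly when $k_1=3/(2\gamma+3)$ and $k_2=\frac32(1-k_1)^2$. Strict convexity of the parabola then forces $k_3=\sin(1/k_1)$. For $\gamma\ge1$ we have $|v|<3$, so the control bounds are inactive. The equilibrium is therefore unique, and $v_3^\gamma=\sin(1+2\gamma/3)$ diverges.

*Example 2.4 (divergent multipliers).* One player minimizes $\frac12u^2-fu$ over $[-1,1]$, where $f\in(0,1)$. The state is the constant function $u\in X=C([0,2])$, the constraint is $u\le\psi$, and $\beta(z)=\frac12\|z_+\|^2_{L^2}$.

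The function $g(\varepsilon)=\frac12\varepsilon^2(1+\frac14\sin\log\varepsilon)$ satisfies $g''\ge\frac12$. Choose a continuous $\psi$, positive on $(0,2)$, with $\psi(\varepsilon)=\psi(2-g'(\varepsilon))=\varepsilon$ for small $\varepsilon>0$. The solution $\varepsilon=u^\gamma$ decreases continuously to zero. For large $\gamma$ it satisfies $f-\varepsilon=\gamma(\frac12\varepsilon^2+g(\varepsilon))$. The multiplier $\mu^\gamma=\gamma(\varepsilon-\psi)_+$ concentrates at $0$ and $2$, and its mass near $0$ is
$$\frac{f-\varepsilon}{2+\frac14\sin\log\varepsilon}.$$
Thus $\mu^\gamma$ has no weak-$*$ limit for any $f\in(0,1)$. Perturbing the objectives alone does not make the multipliers converge.

## 3. Variational equilibria for almost all data

Assumptions 2.1 and 2.2 are in force from now on.

### 3.1. Reduction to a finite-dimensional equation

Let $P$ be the orthogonal projection onto the span of the first $m\ge1$ eigenvectors of the covariance of $f$. Since $L$ is compact, we can fix $m$ such that $\|(I-P)L\|\operatorname{Lip}(G)\le\alpha$. Identify $PZ$ with $\mathbb R^m$ and put
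$$w:=Pf,\qquad e:=(I-P)f.$$
Then $w$, $e$, and $\psi$ are independent, and $w$ has a bounded Lebesgue density. The operator
$$F_e(u):=D(u)+L^*\big((I-P)G(u)-e\big)$$
is strongly monotone on $U_{\rm ad}$ with modulus $\alpha$. For parameters $(\gamma,x,e,\psi)\in[0,\infty]\times\mathbb R^m\times\ker P\times\mathcal D$, we seek $(u,\mu)\in U_{\rm ad}\times X^*$ with

$$\langle F_e(u)-L^*x+S^*\mu,v-u\rangle\ge0\quad\forall v\in U_{\rm ad},\qquad\mu\in\mathcal N_\gamma(z),\quad z:=Su-\psi.\tag{4}$$

**Lemma 3.1.**

(i) *Problem (4) has a solution, and its control $u=u(\gamma,x;e,\psi)$ is unique. Every multiplier satisfies $\kappa(\psi)\|\mu\|_{X^*}\le C(1+|x|+\|e\|)$, with $C$ independent of the parameters.*

(ii) *If a sequence of parameters converges in the parameter set, any corresponding sequence of solutions has a subsequence converging to a solution of the limit problem.*

(iii) *Solutions for $(\gamma,x,e,\psi)$ and $(\gamma',x',e,\psi')$ satisfy*
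$$\frac\alpha2\|u-u'\|^2+\langle\mu-\mu',z-z'\rangle+\langle\mu-\mu',\psi-\psi'\rangle\le\frac{\|L\|^2}{2\alpha}|x-x'|^2.\tag{5}$$

(iv) *For fixed $(e,\psi)$, the control is Lipschitz in $(\gamma,x)$ on $[0,\infty)\times\mathbb R^m$, and Lipschitz in $x$ for $\gamma=\infty$.*

*Proof.* Testing the two inequalities with each other's controls and adding them gives
$$\alpha\|u-u'\|^2+\langle\mu-\mu',S(u-u')\rangle\le(x-x',L(u-u')).$$
Young's inequality yields (5). By monotonicity of $\mathcal N_\gamma$, the control is unique and Lipschitz in $x$. The derivative $\beta'$ is bounded on the compact set $S(U_{\rm ad})-\psi$. Hence, for $\psi=\psi'$ and finite $\gamma,\gamma'$,
$$\langle\mu-\mu',z-z'\rangle\ge(\gamma-\gamma')\langle\beta'(z'),z-z'\rangle\ge-C_\psi|\gamma-\gamma'|\,\|u-u'\|.$$
Together with (5), this proves (iv).

We bound the multiplier as in [8, Lemma 4.3]. For $0<t<\kappa(\psi)$, choose $u^0\in U_{\rm ad}$ such that $K$ contains the ball of radius $t$ around $Su^0-\psi$. By (3) and (4),
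$$t\|\mu\|_{X^*}\le\langle\mu,S(u-u^0)\rangle\le\langle F_e(u)-L^*x,u^0-u\rangle\le C(1+|x|+\|e\|).$$

In (ii), we may therefore assume that $u_n\rightharpoonup u$ and $\mu_n\overset*\rightharpoonup\mu$. Then $Su_n\to Su$ in $X$, and
$$\alpha\|u_n-u\|^2\le\langle F_{e_n}(u)-L^*x_n,u-u_n\rangle+\langle\mu_n,S(u-u_n)\rangle\to0.$$
The inequality in (4) thus passes to the limit. If $\gamma<\infty$, then $\mu=\gamma\beta'(z)$, because the Gâteaux derivative of a continuous convex function is norm-to-weak-$*$ continuous. If $\gamma=\infty$, then (3) gives $\beta(z)=0$ and $\langle\mu,z-k\rangle\ge0$ for all $k\in K$. This proves (ii).

For $\gamma<\infty$, problem (4) is a monotone hemicontinuous variational inequality on a bounded closed convex subset of a reflexive space, so it is solvable [13, Chapter III]. Solvability for $\gamma=\infty$ follows from (ii). ∎

Suppressing $(e,\psi)$, define
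$$\varphi(\gamma,x):=x+PG(u(\gamma,x)),\qquad\Lambda:=\{(\gamma,x)\in[0,\infty]\times\mathbb R^m:\varphi(\gamma,x)=w\}.$$
Comparison of (1) and (4) shows that

$$(u,\mu)\in\mathcal S_\gamma\iff(u,\mu)\text{ solves (4) for some $x$ with }(\gamma,x)\in\Lambda.\tag{6}$$

In this case $x=w-PG(u)$. The map $\varphi$ is continuous in all parameters, and $|\varphi(\gamma,x)-x|\le M$. Consequently $\Lambda$ is compact, the multipliers in (1) are bounded uniformly in $\gamma$, and $\varphi(\gamma,\cdot)$ has Brouwer degree one at $w$ on large balls.

### 3.2. Mean oscillation of the multipliers

Fix $(\gamma,x,e)$. By Lemma 3.1, the set of multipliers of (4) is nonempty, compact, and upper semicontinuous in $\psi\in\mathcal D$. The Kuratowski–Ryll-Nardzewski theorem [12] therefore provides a Borel selection. By (5), any multipliers for $\psi$ and $\psi'$ satisfy

$$\langle\mu-\mu',\psi-\psi'\rangle\le0.\tag{7}$$

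The next lemma shows that a functional which nearly satisfies (7) against such a selection is, on average, close to it.

**Lemma 3.2.** *Let $\bar\mu:\mathcal D\to(X^*,|\cdot|_*)$ be Borel, and let $\varrho>0$. Suppose that*
$$\kappa(\psi)\|\bar\mu(\psi)\|_{X^*}\le\varrho,\qquad\langle\bar\mu(\psi)-\bar\mu(\psi'),\psi-\psi'\rangle\le0\qquad\forall\psi,\psi'\in\mathcal D.$$
*For every $\delta\in(0,1]$ there is a Borel function $\omega_\delta:X\to[0,\infty]$ with $\mathbb E\,\omega_\delta(\psi)\le C\varrho\delta$ and the following property. If $\psi\in\mathcal D$, $\mu\in X^*$, and $\eta\ge0$ satisfy*

$$\kappa(\psi)\|\mu\|_{X^*}\le\varrho,\qquad\kappa(\psi')\langle\mu-\bar\mu(\psi'),\psi-\psi'\rangle\le\eta\quad\forall\psi'\in\mathcal D,\tag{8}$$

*then*
$$\kappa(\psi)^2|\mu-\bar\mu(\psi)|_*\le\omega_\delta(\psi)+\sqrt{2\pi}\,\eta/\delta.$$
*The constant $C$ depends only on the law of $\xi$.*

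*Proof.* Extend $\bar\mu$ by zero outside $\mathcal D$. Let $\xi'$ be an independent copy of $\xi$, and let $\mathbb E'$ denote integration over $\xi'$. Put
$$\psi':=\psi_0+\sqrt{1-\delta^2}\,\xi+\delta\xi',\qquad\tau:=1-\sqrt{1-\delta^2}\le\delta^2.$$
The Gaussian pairs $(\psi,\psi')$ and $(\psi',\psi)$ have the same law. Moreover,
$$\psi-\psi'=\tau\xi-\delta\xi',\qquad\mathbb E\|\psi-\psi'\|^2\le4\delta^2\,\mathbb E\|\xi\|^2.$$
Write $\kappa,\kappa',\bar\mu,\bar\mu'$ for the values at $\psi$ and $\psi'$, and set
$$V:=\kappa\kappa'\langle\bar\mu-\bar\mu',\psi'-\psi\rangle\ge0.$$
By exchangeability, $\mathbb E'\xi'=0$, and $|\kappa-\kappa'|\le\|\psi-\psi'\|$, we obtain

$$
\begin{aligned}
\mathbb EV&=2\,\mathbb E\big[\kappa\kappa'\langle\bar\mu,\psi'-\psi\rangle\big]\\
&=-2\tau\,\mathbb E\big[\kappa^2\langle\bar\mu,\xi\rangle\big]+2\,\mathbb E\big[\kappa(\kappa'-\kappa)\langle\bar\mu,\psi'-\psi\rangle\big]\le C\varrho\delta^2.
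\end{aligned}
$$

Hence the function
$$\omega_\delta(\psi):=\frac{\sqrt{2\pi}}\delta\,\mathbb E'\big[V+2\varrho\|\psi-\psi'\|^2+2\varrho\delta^2\|\xi\|\big]$$
has expectation at most $C\varrho\delta$.

Now fix $\psi,\mu,\eta$ as in (8), and put $\zeta:=\mu-\bar\mu$. Then $\kappa\|\zeta\|_{X^*}\le2\varrho$, and for every $\xi'$,
$$\kappa\kappa'\langle\zeta,\psi-\psi'\rangle=\kappa\kappa'\langle\mu-\bar\mu',\psi-\psi'\rangle+V\le\eta+V.$$
It follows that

$$
\begin{aligned}
-\kappa^2\delta\langle\zeta,\xi'\rangle
&=\kappa\kappa'\langle\zeta,\psi-\psi'\rangle+\kappa(\kappa-\kappa')\langle\zeta,\psi-\psi'\rangle-\tau\kappa^2\langle\zeta,\xi\rangle\\
&\le\eta+V+2\varrho\|\psi-\psi'\|^2+2\varrho\delta^2\|\xi\|.
\end{aligned}
$$

The right-hand side is nonnegative, so it also bounds the positive part of the left-hand side. The variable $-\langle\zeta,\xi'\rangle$ is centered normal with variance $|\zeta|_*^2$, and its positive part has mean $|\zeta|_*/\sqrt{2\pi}$. Applying $\mathbb E'$ proves the assertion. ∎

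### 3.3. Structure of the limit set

**Proposition 3.3.** *For almost all Slater data, the following holds at every $(\infty,\bar x)\in\Lambda$: problem (4) has exactly one solution, and $\varphi(\infty,\cdot)$ has an invertible derivative at $\bar x$. In particular, $\mathcal S_\infty$ has a finite, odd number of elements, and their controls are distinct.*

*Proof.* Let $\mathcal B_1$ be the set of $(x,e,\psi)$ at which $\varphi(\infty,\cdot\,;e,\psi)$ has no invertible derivative. It is Borel, since $\varphi$ is continuous and differentiability can be tested with rational increments. For fixed $(e,\psi)$, Rademacher's theorem and the area formula [5, 3.1.6 and 3.2.3] show that $\varphi(\infty,\cdot)$ maps the $x$-section of $\mathcal B_1$ to a null set.

Let $\mathcal B_2$ be the set of $(x,e,\psi)$ at which (4), with $\gamma=\infty$, has more than one multiplier. The diameter $\Delta$ of the multiplier set is upper semicontinuous by Lemma 3.1(ii), so $\mathcal B_2$ is Borel. Fix $(x,e)$ and a Borel selection $\bar\mu$. By Lemma 3.1(i) and (7), every multiplier satisfies (8) with $\eta=0$ and a fixed $\varrho$. Thus $\mathbb E[1_{\mathcal D}\kappa^2\Delta]\le2C\varrho\delta$ for all $\delta\in(0,1]$, and $\Delta=0$ almost surely on $\mathcal D$. By Fubini's theorem, the $x$-section of $\mathcal B_2$ is null for almost all $(e,\psi)$. So is its image under the Lipschitz map $\varphi(\infty,\cdot)$.

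Consider the data for which $w=\varphi(\infty,x)$ for some $(x,e,\psi)\in\mathcal B_1\cup\mathcal B_2$. They form a projection of a Borel set, which is universally measurable [12]. Since $w$ has a density and is independent of $(e,\psi)$, this set has probability zero.

For the remaining Slater data, each $(\infty,\bar x)\in\Lambda$ admits $c>0$ with

$$|\varphi(\infty,x)-w|\ge c|x-\bar x|\qquad\text{for $x$ near }\bar x,\tag{9}$$

and the local degree at $\bar x$ is $\pm1$. By compactness there are finitely many such points. Their degrees sum to one, so their number is odd. The remaining claims follow from (6) and $\bar x=w-PG(\bar u)$. ∎

## 4. Following the primal-dual path

Let
$$\Sigma:=\{(\gamma,u,\mu):\gamma\in[0,\infty],\ (u,\mu)\in\mathcal S_\gamma\}.$$
A *continuation curve* is a continuous injective map $t\mapsto(\gamma(t),u(t),\mu(t))$ from $[0,1]$ into $\Sigma$ with $\gamma(t)<\infty$ for $t<1$ and $\gamma(1)=\infty$. As in arclength continuation, $\gamma(t)$ need not be monotone. We write $\mathcal H^1$ for the one-dimensional Hausdorff measure.

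### 4.1. Convergence for general penalties

We use three classical facts. A continuum is a compact connected metric space.

* **(F1)** If $\mathcal H^1(E)<\infty$ and $g:E\to\mathbb R$ is Lipschitz, then almost every level set of $g$ is finite [5, 2.10.25].
* **(F2)** A continuum in which every point has arbitrarily small neighborhoods with finite boundary is locally connected, and hence arcwise connected [15, Chapters VIII and X].
* **(F3)** Let $O\subset\mathbb R^m$ be open and bounded, and let $\Phi:[0,1]\times\overline O\to\mathbb R^m$ be continuous and omit $w$ on $[0,1]\times\partial O$. If $\deg(\Phi(1,\cdot),O,w)\ne0$, then $\Phi^{-1}(w)$ contains a continuum meeting $\{0\}\times O$ and $\{1\}\times O$. This is the Leray–Schauder principle; see [14].

**Theorem 4.1 (convergence without subsequences).** *Under Assumptions 2.1 and 2.2, the following statements hold for almost all Slater data.*

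(a) *There is a continuation curve starting at $\gamma=0$. Every element of $\mathcal S_\infty$ is the end point of some continuation curve, and is the limit of some primal-dual path as $\gamma\to\infty$.*

(b) *The sets $\mathcal S_\gamma$ converge to $\mathcal S_\infty$ in the Hausdorff distance.*

(c) *Every primal-dual path whose control is continuous for large $\gamma$ converges to an element of $\mathcal S_\infty$. So does every sequence $(u_k,\mu_k)\in\mathcal S_{\gamma_k}$ with $\gamma_k\to\infty$ and $\|u_{k+1}-u_k\|\to0$.*

*Proof.* We assume the conclusions of Proposition 3.3. Problem (4) is then uniquely solvable at each point of $\Lambda$. By (6), Lemma 3.1(ii), and compactness, the map $(\gamma,x)\mapsto(\gamma,u,\mu)$ is a homeomorphism from $\Lambda$ onto $\Sigma$.

We first show that, for almost all Slater data,

$$\mathcal H^1(\Lambda\cap\{\gamma\le\Gamma\})<\infty\qquad\text{for all }\Gamma<\infty.\tag{10}$$

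Fix $(e,\psi)$ and $k\in\mathbb N$. Divide $[0,k]\times[-k,k]^m$ into $O(\delta^{-m-1})$ closed cubes of side $\delta=2^{-j}$. By Lemma 3.1(iv), the image of each cube under $\varphi$ has measure $O(\delta^m)$. If $n_j$ of the cubes meet $\Lambda$, the expectation of $2^{-j}n_j$ with respect to $w$ is therefore bounded in $j$. Fatou's lemma and Fubini's theorem give $\liminf_j2^{-j}n_j<\infty$ almost surely. This proves (10).

Next we verify the hypothesis of (F2). Around a point of $\Lambda$ with $\gamma<\infty$, almost every sphere meets $\Lambda$ in a finite set, by (10) and (F1). Given $(\infty,\bar x)\in\Lambda$, let $O$ be an arbitrarily small open ball around $\bar x$ whose closure contains no other solution of $\varphi(\infty,x)=w$. By compactness,

$$\Lambda\cap([\Gamma,\infty]\times\partial O)=\emptyset\qquad\text{for large }\Gamma.\tag{11}$$

By (F1), the neighborhood $(\Gamma,\infty]\times O$ has finite boundary in $\Lambda$ for almost every large $\Gamma$. Thus every continuum in $\Lambda$ is arcwise connected.

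Apply (F3) to $\varphi$ on the product of $[0,\infty]$ with a large ball. Using (11), apply it also on each $[\Gamma,\infty]\times\overline O$. The degrees are $1$ and $\pm1$, respectively. The resulting continua contain arcs joining the two ends of the parameter interval. Stopping each arc when it first reaches $\gamma=\infty$ gives the curves in (a). In particular, no $\mathcal S_\gamma$ is empty.

On a continuation curve, let $t_\gamma$ be the first time at which the parameter equals $\gamma\ge\gamma(0)$. Then $t_\gamma$ is increasing in $\gamma$ and tends to $1$. Select $(u(t_\gamma),\mu(t_\gamma))$, and make any selection for $\gamma<\gamma(0)$. This primal-dual path converges to the end point, which completes (a).

Statement (b) follows from (a) and the compactness of $\Sigma$. The finitely many elements of $\mathcal S_\infty$ have distinct controls. For the paths and sequences in (c), the nearest element of $\mathcal S_\infty$ is therefore eventually constant, and (b) gives convergence. ∎

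### 4.2. Length and rates for the Moreau–Yosida penalty

**Assumption 4.2.** The space $X$ embeds continuously into a Hilbert space $H$. For a closed convex set $K_H\subset H$, we have $K=X\cap K_H$ and $\beta=\frac12\operatorname{dist}_H(\cdot,K_H)^2$. There is $\theta\in(0,1]$ such that almost every $\psi\in\mathcal D$ admits $c(\psi)<\infty$ with

$$\operatorname{dist}_X(z,K)\le c(\psi)\operatorname{dist}_H(z,K_H)^\theta\qquad\forall z\in S(U_{\rm ad})-\psi.\tag{12}$$

In section 5, we derive (12) from Hölder regularity alone. Put
$$\sigma:=\frac\theta{4-2\theta},\qquad\ell(t):=t^{-1/2}(1+t)^{-1/2-\sigma},\qquad r(\gamma):=\int_\gamma^\infty\ell(t)\,dt.$$
The function $r$ maps $[0,\infty]$ homeomorphically onto a bounded interval $[0,r_0]$, and $r(\gamma)\sim\gamma^{-\sigma}/\sigma$ as $\gamma\to\infty$. From now on we use $r$ as the first coordinate of $\Lambda$ and $\Sigma$. We give $\Sigma$ the distance
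$$|r-r'|+\|u-u'\|+|\mu-\mu'|_*.$$

Let $\mathcal D_n$ be the closed set of $\psi$ for which $\kappa(\psi)\ge1/n$ and (12) holds with constant $n$. Up to a null set, the events
$$E_n:=\{\|f\|\le n,\ \psi\in\mathcal D_n\}$$
exhaust $\{\psi\in\mathcal D\}$. On $E_n$, all points of $\Lambda$ satisfy $|x|\le n+M$. Constants $C_n$ may depend on $n$ but not on the realization of the data.

**Lemma 4.3.** *Let Assumption 4.2 hold. Let $\|e\|\le n$, $|x|,|x'|\le n+M+1$, $\psi\in\mathcal D_n$, $\psi'\in\mathcal D$, and $0\le\gamma\le\gamma'\le\infty$. Then the corresponding solutions of (4) satisfy*

$$\frac\alpha2\|u-u'\|^2+\langle\mu-\mu',\psi-\psi'\rangle\le\frac{C_n}{\kappa(\psi')}\big(|x-x'|^2+|r(\gamma)-r(\gamma')|^2\big).\tag{13}$$

*Proof.* Write $r=r(\gamma)$ and $r'=r(\gamma')$. By (5) and $\kappa\le1$, it suffices to show that

$$\langle\mu-\mu',z-z'\rangle\ge-C_n(r-r')^2/\kappa(\psi').\tag{14}$$

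For $\gamma=\gamma'$ this is monotonicity, so let $\gamma<\gamma'$. Let $\Pi$ be the projection onto $K_H$ and put $h:=z-\Pi z$, so that $\mu=\gamma h$. By (3), Lemma 3.1(i), and (12),
$$\tfrac\gamma2\|h\|_H^2\le\|\mu\|_{X^*}\operatorname{dist}_X(z,K)\le C_n\|h\|_H^\theta.$$
Also $\|h\|_H\le\operatorname{diam}_HS(U_{\rm ad})$, because $S(U_{\rm ad})-\psi$ meets $K$. Since $1/(2-\theta)=\frac12+\sigma$ and $\theta/(2-\theta)=2\sigma$, we conclude that

$$\|h\|_H\le C_n(1+\gamma)^{-1/2-\sigma},\qquad\operatorname{dist}_X(z,K)\le C_n(1+\gamma)^{-2\sigma}.\tag{15}$$

Suppose first that $\gamma'\le2\gamma+1$, and put $h':=z'-\Pi z'$. The vectors $\gamma h$ and $\gamma'h'$ are normal to $K_H$ at $\Pi z$ and $\Pi z'$. Hence

$$
\begin{aligned}
\langle\mu-\mu',z-z'\rangle&\ge(\gamma h-\gamma'h',h-h')_H\\
&=\gamma'\|h-h'\|_H^2-(\gamma'-\gamma)(h,h-h')_H\\
&\ge-\frac{(\gamma'-\gamma)^2}{4\gamma'}\|h\|_H^2\ \ge\ -C_n(\gamma'-\gamma)^2\ell(\gamma')^2.
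\end{aligned}
$$

The last step uses (15) and $1+\gamma'\le2(1+\gamma)$. Since $\ell$ decreases, $(\gamma'-\gamma)\ell(\gamma')\le r-r'$, and (14) follows.

Suppose now that $\gamma'>2\gamma+1$, possibly with $\gamma'=\infty$. Convexity of $\beta$ and (3) give
$$\langle\mu,z-z'\rangle\ge-\gamma\beta(z'),\qquad\langle\mu',z'-z\rangle\ge\gamma'\beta(z')-\|\mu'\|_{X^*}\operatorname{dist}_X(z,K).$$
Adding these inequalities and using (15) and Lemma 3.1(i), we find
$$\langle\mu-\mu',z-z'\rangle\ge-C_n(1+\gamma)^{-2\sigma}/\kappa(\psi').$$
Since $r-r'\ge(1+\gamma)\ell(2\gamma+1)\ge2^{-1-\sigma}(1+\gamma)^{-\sigma}$, this again proves (14). ∎

For a nonempty compact set $Q$ of parameters $(r,x)$, let $\Sigma(Q)$ consist of all $(r,u,\mu)$ such that $(u,\mu)$ solves (4) for some $(r,x)\in Q$. Put $\operatorname{osc}(Q):=\operatorname{diam}\Sigma(Q)$. This quantity does not depend on $w$. It is upper semicontinuous in $(e,\psi)$ by Lemma 3.1(ii), and hence Borel.

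**Lemma 4.4.** *Let Assumption 4.2 hold. If $Q\subset[0,r_0]\times\{|x|\le n+M+1\}$ is compact and $\operatorname{diam}Q\le\delta$, where $0<\delta\le1$, then*
$$\mathbb E\big[1_{E_n}\,1_{\{Q\cap\Lambda\ne\emptyset\}}\operatorname{osc}(Q)\big]\le C_n\delta^{m+1}.$$

*Proof.* Fix $e$ with $\|e\|\le n$. For $\psi=\psi'\in\mathcal D_n$, inequality (13) shows that $u$ and $\varphi$ are $C_n$-Lipschitz in $(r,x)$. For such $(e,\psi)$, the probability that $w\in\varphi(Q)$ is thus at most $C_n\delta^m$.

Choose a point of $Q$ with minimal $r$, and let $\bar\mu$ be a Borel selection of the multipliers of (4) at this point. Apply (13) with this point as the primed parameter. For $\psi\in\mathcal D_n$, every multiplier occurring in $\Sigma(Q)$ then satisfies (8) with $\varrho=C_n$ and $\eta=C_n\delta^2$. Lemma 3.2 gives
$$\operatorname{osc}(Q)\le C_n(\delta+\omega_\delta(\psi))\qquad\text{for }\psi\in\mathcal D_n.$$
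Integrating first over $w$, then over $\psi$, and finally over $e$ proves the claim. ∎

**Theorem 4.5 (finite length and rates).** *Let Assumptions 2.1, 2.2, and 4.2 hold, and let $\sigma=\theta/(4-2\theta)$. For almost all Slater data, the following statements hold, with constants depending on the data.*

(a) *We have $\mathcal H^1(\Sigma)<\infty$, and*
$$\mathcal H^1(\Sigma\cap\{\gamma\ge\Gamma\})=O(\Gamma^{-\sigma}\log^2\Gamma)\qquad\text{as }\Gamma\to\infty.$$
*In particular, every continuation curve has finite length, and there is a primal-dual path of finite total variation on $(0,\infty)$.*

(b) *For all sufficiently large $\gamma$ and every $(u,\mu)\in\mathcal S_\gamma$, there is $(\bar u,\bar\mu)\in\mathcal S_\infty$ with*
$$\|u-\bar u\|_U\le C\gamma^{-\sigma},\qquad|\mu-\bar\mu|_*\le C\gamma^{-\sigma}\log^2\gamma.$$

*Proof.* It suffices to argue on a fixed event $E_n$, assuming the conclusions of Proposition 3.3 and Theorem 4.1.

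(a) Let $R=2^{-i}$ with $i\in\mathbb Z$, and let $j\ge i$ be large. Intersect the closed dyadic cubes of side $2^{-j}$ in $[0,R]\times\mathbb R^m$ with $[0,r_0]\times\{|x|\le n+M\}$. Denote the family of nonempty intersections by $\mathcal Q_j(R)$. It has at most $C_nR\,2^{j(m+1)}$ members. Put
$$T(R):=\liminf_{j\to\infty}\sum_{Q\in\mathcal Q_j(R),\ Q\cap\Lambda\ne\emptyset}\operatorname{osc}(Q).$$
Lemma 4.4 and Fatou's lemma yield

$$\mathbb E[1_{E_n}T(R)]\le C_nR.\tag{16}$$

By (6), the sets $\Sigma(Q)$ belonging to this sum cover $\Sigma\cap\{r\le R\}$. Their largest diameter tends to zero as $j\to\infty$. Otherwise, a subsequence of the sets $Q$ would shrink to a point of $\Lambda$ at which Lemma 3.1(ii) produces two distinct solutions of (4). Therefore
$$\mathcal H^1(\Sigma\cap\{r\le R\})\le T(R).$$
Choosing $R\ge r_0$ in (16) proves that $\mathcal H^1(\Sigma)$ is finite almost surely on $E_n$.

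By (16), the series $\sum_{i\ge1}2^ii^{-2}T(2^{-i})$ has finite expectation on $E_n$. Hence $T(2^{-i})=O(2^{-i}i^2)$ almost surely there. Since $r(\Gamma)\sim\Gamma^{-\sigma}/\sigma$, the tail estimate follows.

The length of an injective curve equals the $\mathcal H^1$-measure of its image. Finally, apply the selection $t_\gamma$ from the proof of Theorem 4.1 to a continuation curve starting at $\gamma=0$. As $t_\gamma$ increases, the variation of this path is at most the length of the curve.

(b) Let $(r,x)\in\Lambda$ correspond to $(u,\mu)\in\mathcal S_\gamma$. For large $\gamma$, compactness places $x$ in the neighborhood from (9) of one of the finitely many points $\bar x$. Let $(\bar u,\bar\mu)$ be the associated element of $\mathcal S_\infty$. Since $\varphi$ is Lipschitz in $(r,x)$,
$$c|x-\bar x|\le|\varphi(\infty,x)-\varphi(\gamma,x)|\le C_nr.$$
Thus $|x-\bar x|\le C'r$, where $C'$ depends on the data but not on the point. Now (13) gives $\|u-\bar u\|\le Cr$.

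For $k\in\mathbb N$ and $Q\in\mathcal Q_j(2^{-j})$, let $Q^k$ be the closed $k2^{-j}$-neighborhood of $Q$ in $[0,r_0]\times\mathbb R^m$. Put
$$T_{j,k}:=\sum_{Q\in\mathcal Q_j(2^{-j}),\ Q^k\cap\Lambda\ne\emptyset}\operatorname{osc}(Q^k).$$
There are at most $C_n2^{jm}$ terms. For $j$ large in terms of $k$, Lemma 4.4 gives $\mathbb E[1_{E_n}T_{j,k}]\le C_{n,k}2^{-j}$. As in (a), almost surely on $E_n$ we have $T_{j,k}=O(2^{-j}j^2)$ for every $k$.

Fix $k\ge1+C'$, and choose $j$ with $2^{-j-1}<r\le2^{-j}$. Take $Q\in\mathcal Q_j(2^{-j})$ containing $(0,\bar x)$. Then $Q^k$ contains both $(0,\bar x)$ and $(r,x)$, so
$$|\mu-\bar\mu|_*\le T_{j,k}\le Cr\log^2(1/r).$$
This proves (b). ∎

*Remark 4.6.* The randomness of $\psi$ enters only through Lemma 3.2, which is used only for the multipliers. If $\mu$ is deleted from the statements and proofs, Theorem 4.1 holds for every fixed $\psi\in\mathcal D$ and almost every $f$. The same is true of Theorem 4.5 whenever this $\psi$ satisfies (12). By Example 2.4, the assertions about multipliers do not extend to every fixed $\psi$. We do not claim that $\sigma$ or the logarithmic factor is optimal.

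## 5. Application to an elliptic GNEP

We consider a version of [8, Example 2.3]. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded $C^{1,1}$ domain. Let $\Omega_i^c,\Omega_i^o\subset\Omega$ be sets of positive measure, let $\alpha_i>0$, and let $a_i\le b_i$ belong to $L^\infty(\Omega)$. Player $i$ solves

$$
\begin{aligned}
&\text{minimize }\tfrac12\|y-f_i\|^2_{L^2(\Omega_i^o)}+\tfrac{\alpha_i}2\|u_i\|^2_{L^2(\Omega)}\\
&\text{s.t. }-\Delta y=\textstyle\sum_l\chi_{\Omega_l^c}u_l,\quad y|_{\partial\Omega}=0,\quad a_i\le u_i\le b_i,\quad y\le\psi\text{ in }\overline\Omega.
\end{aligned}
$$

Assumption 2.1 holds with $U_i=W=L^2(\Omega)$, $Y=H^2(\Omega)\cap H_0^1(\Omega)$, $X=C(\overline\Omega)$, $Z_i=L^2(\Omega_i^o)$, the cone $K$ of nonpositive functions, and $\beta(z)=\frac12\|z_+\|^2_{L^2}$. The observation regions may differ, and the $\alpha_i$ may be arbitrarily small.

Place $\overline\Omega$ in the interior of a cube, regarded as a torus $\mathbb T$ with real trigonometric orthonormal basis $(\phi_k)_{k\in\mathbb Z^d}$. For $s>d/2$ and independent standard normal variables $t_k$, take
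$$\xi=\sum_k(1+|k|^2)^{-s/2}t_k\,\phi_k|_{\overline\Omega}.$$
By Kolmogorov's continuity criterion, applied to the series and its derivatives, $\xi\in C^\nu(\overline\Omega)$ almost surely for each noninteger $\nu\in(0,s-d/2)$. If measures are extended by zero, then $|\mu|_*=\|\mu\|_{H^{-s}(\mathbb T)}$.

**Corollary 5.1.** *Let $\nu\in(0,2)\setminus\{1\}$, $s>d/2+\nu$, and $\psi_0\in C^\nu(\overline\Omega)$. Let $\psi=\psi_0+\xi$, and let $f$ be as in Assumption 2.2. For almost all Slater data, the conclusions of Theorems 4.1 and 4.5 hold in $L^2(\Omega)^N\times H^{-s}(\mathbb T)$ with*
$$\sigma=\frac\nu{2(\nu+d)}.$$
*If in addition $s\le2$, then along every continuation curve the tuple $(u,y,p,\lambda,\mu)$ has finite length in*
$$L^2(\Omega)^N\times H^2(\Omega)\times L^2(\Omega)^N\times L^2(\Omega)^N\times H^{-s}(\mathbb T),$$
*and $p$ and $\lambda$ converge in $L^2(\Omega)^N$ with order $\gamma^{-\sigma}\log^2\gamma$.*

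*Proof.* We verify (12), with $H=L^2(\Omega)$, by the interpolation argument of [7]. Let $\psi\in\mathcal D\cap C^\nu(\overline\Omega)$. By $W^{2,q}$-regularity for all $q<\infty$, the set $S(U_{\rm ad})-\psi$ is bounded in $C^\nu(\overline\Omega)$. The Slater condition implies $\psi>0$ on $\partial\Omega$. By equicontinuity, all $z\in S(U_{\rm ad})-\psi$ are negative in a fixed neighborhood of $\partial\Omega$.

Suppose that $t:=\max z>0$ is attained at $x_0$. A ball of fixed radius around $x_0$ lies in $\Omega$, and $\nabla z(x_0)=0$ if $\nu>1$. On this ball, $z(x)\ge t-C|x-x_0|^\nu$. Since $t$ is bounded uniformly in $z$, we have $z\ge t/2$ on a ball of radius $ct^{1/\nu}$. Therefore
$$\|z_+\|_{L^2}^2\ge ct^{2+d/\nu}.$$
As $\operatorname{dist}_X(z,K)=t$, estimate (12) holds with $\theta=2\nu/(2\nu+d)$. This gives the stated value of $\sigma$.

If $s\le2$, a bounded extension operator $H^2(\Omega)\to H^2(\mathbb T)$ yields $\|A^{-*}\mu\|_{L^2}\le C\|\mu\|_{H^{-s}(\mathbb T)}$. By (2), the variables $(y,p,\lambda)$ are then Lipschitz functions of $(u,\mu)$ in the stated norms. The remaining assertions follow from Theorem 4.5. ∎

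The exponent for the controls is the one obtained in [7] for a single player, and it approaches $1/(d+2)$ as $\nu\uparrow2$. Taking $\nu$ small instead allows every $s>d/2$. This is the full range in which $H^{-s}$ contains all measures, since point masses do not belong to $H^{-d/2}$.
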